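\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sz}{\mathsf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\result}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

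\title{Exact log-concave sampling with nearly quadratically many gradient queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm whose output has exactly the law $\pi\propto e^{-V}$, for any smooth convex potential $V$ on $\R^d$ with condition number $\kappa$. From a cold start it makes $O(d^2\,\polylog(\kappa d))$ gradient queries in expectation. It needs no function values and no rounding of the target, and $\kappa$ may be defined through a Poincar\'e inequality. Under the same oracle, the sampler of Chen, Chewi, Rakhlin and Zhang has a positive R\'enyi error and a cost proportional to $\kappa^{2/3}$. We remove the error and make the dependence on $\kappa$ polylogarithmic, at the price of a larger power of $d$. The algorithm combines a kinetic Markov chain that learns its own preconditioner, a test that certifies the preconditioner with exponentially small error, and a rarely executed correction that cancels the remaining bias.
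\end{abstract}

\section{Introduction}

How many evaluations of $\nabla V$ does it take to sample from a log-concave distribution $\pi\propto\exp(-V)$ on $\R^d$? The answer is usually stated in terms of the dimension $d$, the condition number $\kappa$ and an accuracy $\varepsilon$. Diffusion-based methods have a mild dependence on $d$ and pay a power of $\kappa$. Methods from convex geometry pay only $\polylog\,\kappa$, but a larger power of $d$. Both return approximate samples, at a cost that diverges as $\varepsilon\to0$.

In this paper we show that one can take $\varepsilon=0$ and pay $\polylog\,\kappa$, with a number of gradient queries that is nearly quadratic in $d$. We begin with what was known.

\subsection{Background}

\paragraph{High-accuracy sampling.}
Our starting point is the main theorem of \citet[Theorem~3.2]{CCRZ}, who simulate the underdamped Langevin diffusion by rejection sampling on path space. Let $V$ be convex and $\beta$-smooth, and put $\kappa=\beta/\alpha$. If $\pi$ satisfies a log-Sobolev inequality (LSI) with constant $1/\alpha$, they reach error $\varepsilon$ in R\'enyi divergence of order $q$, from a Gaussian start, with
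\[
\widetilde O\bigl(\kappa^{2/3}d^{1/3}\,(q+\log(1/\varepsilon))^{2/3}\log(1/\varepsilon)\bigr)
\]
gradient queries. Under a Poincar\'e inequality (PI), their bound from the same start is $\widetilde O(\kappa^{2/3}d^{4/3})$, for order $3/2$.

The exponents have since improved. \citet{CCLZa} and \citet{YGC} obtain $\widetilde O(\sqrt\kappa\,d^{1/4})$ from a warm start, and \citet{CCLZb} obtain $\widetilde O(\kappa d^{1/5})$. \citet{OAI} showed that $d^{o(1)}$ queries suffice for $\kappa=2$ and fixed accuracy, and \citet{Guo} extended this to $\kappa\,(\kappa d/\varepsilon)^{o(1)}$. All of these bounds are polynomial in $\kappa$.

\paragraph{Large condition numbers.}
For Gaussians, $\widetilde\Omega(\min\{\sqrt\kappa,d\})$ queries are necessary \citep{CdDLLN}. A bound that is polylogarithmic in $\kappa$ must therefore be at least nearly linear in $d$. Upper bounds of this kind first bring the target into near-isotropic position. With function evaluations this takes $\widetilde O(d^{7/2})$ queries by \citet{JLLV} and \citet{KV}, and \citet{LPST} recently gave near-optimal oracle bounds for the rounding problem. The resulting samplers are approximate.

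\paragraph{Exact sampling.}
In fixed dimension, \citet{OW} sample exactly from strongly log-concave targets with $O(\log(1+\kappa))$ expected gradient queries, the constant depending on $d$. For a finite Markov chain with known transition probabilities, \citet{GLMP} turn rapid mixing into exact sampling. They run the chain until its error is exponentially small, and with exponentially small probability they compute and correct that error by brute force. This step is not available in an oracle model, since finitely many gradients determine neither the target nor the law of the chain.

\subsection{Contributions}

\result{\textbf{Result 1:} If $0\preceq\nabla^2V\preceq\beta I$ and $\Cov(\pi)\preceq\alpha^{-1}I$, with $\kappa=\beta/\alpha$, then a sample whose law is exactly $\pi$ can be drawn from a cold start with $O(d^2\,\polylog(\kappa d))$ gradient queries in expectation.}

The covariance bound follows from PI, so the result covers the targets in both parts of the theorem of \citet{CCRZ}, with the same oracle. The error is zero in every divergence. Up to logarithms, the cost is also smaller than theirs when $\kappa\ge d$ under PI, when $\kappa\ge d^{5/2}$ under LSI, and for all $\kappa$ when $\varepsilon\le e^{-d}$. For well-conditioned targets at moderate accuracy, their sampler and its successors remain cheaper. We do not know whether the exponent $2$ is optimal for exact sampling.

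The main step is to reach exponentially small error within the same budget.

\result{\textbf{Result 2:} Under the same assumptions, and for any constant $C$, there is an exactly $\pi$-invariant Markov kernel that takes every initial law with density ratio at most $(e\kappa d)^{Cd}$ to within total variation distance $(e\kappa d)^{-10Cd}$ of $\pi$, with $O(d^2\,\polylog(\kappa d))$ gradient queries in expectation.}

This does not follow from a high-accuracy guarantee, because a factor $\polylog(1/\varepsilon)$ is a power of $d$ at this accuracy. The proofs have three parts.

\begin{enumerate}[leftmargin=*]
\item We add an auxiliary coordinate to each bounce of the bouncy particle sampler. This removes the factor $\sqrt d$ in the relaxation bound of \citet{LW}. Convexity lets us simulate the process exactly, at a logarithmic cost per bounce (Section~\ref{sec:kernel}).
\item The chain learns a preconditioner from its own increments. This succeeds only with moderate probability, so we test the result. A fixed point argument shows that a bad preconditioner passes the test with exponentially small probability (Section~\ref{sec:round}).
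\item We cancel the remaining bias $\delta$. Measuring it by simulation costs $\delta^{-2}$, which is too much even if it is done only with probability $\delta$. After three applications of the kernel, however, the bias is a product of three factors that can be measured separately. The correction still costs about $\delta^{-2}$, but is needed only with probability about $\delta^3$ (Section~\ref{sec:exact}).
\end{enumerate}

\subsection{Related work}

\paragraph{Piecewise deterministic samplers.}
The bouncy particle sampler is due to \citet{PdW} and \citet{BVD}. The Rayleigh bounce that we use comes from \citet{MDS}, and is also used by \citet{YGC}. Our use of Bochner's identity follows \citet{CLW} and \citet{LW}.

\paragraph{Rounding.}
Learning a preconditioner from the chain goes back to \citet{HST}, and our iterative rounding is in the spirit of \citet{JLLV}. The closest recent work is \citet{LPST}. What we need beyond rounding is an exponentially small failure probability at no polynomial extra cost. The use of small-set expansion to leave a cold start quickly is due to \citet{LK}.

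\paragraph{Perfect simulation.}
The division into a fast branch and a rare expensive branch follows \citet{GLMP}. Bernoulli factories were used for perfect simulation of Markov chains by \citet{LDL}. The Poisson coins below are those of \citet{BR}, and they also underlie the first-order rejection sampler used by \citet{CCRZ}.

\subsection{AI usage}

This paper, including its proofs, was produced by an AI system.

\section{Preliminaries}

\begin{assumption}\label{as}
The potential $V$ is $C^2$ with $0\preceq\nabla^2V\preceq\beta I$, and $\pi\propto e^{-V}$ has covariance $\Sigma\preceq\alpha^{-1}I$. We are given $\alpha\le\beta$ and a point $x_0$ with $V(x_0)\le\min V+d$.
\end{assumption}

We normalize so that $\beta=1$, $x_0=0$ and $\min V=0$. Thus $\Sigma\preceq\kappa I$ and $V(0)\le d$.

\paragraph{Oracle.}
A query at $x$ returns $\nabla V(x)$. The algorithm computes with real numbers and can draw from explicit one-dimensional distributions.

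\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\Ball$ for its unit ball, and $|u|_B^2=u^\top Bu$. The symbol $\|\cdot\|$ denotes the operator norm, or the $L^2$ norm under the stationary law. Constants $c,C$ and those in $\lesssim$ are universal. Set
\[
w=C_0\,d\log(e\kappa d),\qquad \ell=C_1w,\qquad \iota=\log(\kappa\ell),\qquad \cK=\{V\le\ell\}.
\]
We write $\poly$ for $(\kappa\ell)^{O(1)}$. We first take $C_1$ large, and then take $C_0$ so large that each quantity of the form $(\kappa\ell)^{O(d)}$ below is at most $e^w$. A law is \emph{warm} if its density with respect to $\pi$ is at most $e^w$. Invariant kernels preserve warmness, and $\nu=\mathsf N(0,I/2)$ is warm by Lemma~\ref{lem:basic}. A probability is \emph{negligible} if it is at most $\poly\cdot e^{-30w}$.

\subsection{Log-concave measures}

\begin{theorem}\label{thm:lc}
Let $\mu$ be a log-concave probability measure with a density on $\R^d$.
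\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{\citep{Kla}} The Poincar\'e constant satisfies $C_{\mathsf{PI}}(\mu)\lesssim\|\Cov(\mu)\|\log(ed)$.
\item \textup{\citep{Bob}} For every Borel set $A$, point $y$ and $R>0$, the boundary measure $\mu^+$ satisfies
$2R\,\mu^+(A)\ge\mu(A)\log(1/\mu(A))+\log\mu(y+R\Ball)$.
\item \textup{\citep{Bor}} If $S$ is convex and symmetric with $\mu(S)=\vartheta>1/2$, then
$\mu((tS)^c)\le\vartheta\,((1-\vartheta)/\vartheta)^{(t+1)/2}$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\subsection{Markov chains and coins}

\begin{theorem}[\citealp{NSW}]\label{thm:bern}
Let $(X_i)$ be a stationary Markov chain with absolute spectral gap $\gamma$. Let $F$ take values in the symmetric $d\times d$ matrices, with $\E F=0$, $\|F\|\le b$ and $\|\E F^2\|\le v$. Then
$\Pr(\|\sum_{i\le N}F(X_i)\|\ge s)\le2d^2\exp(-c\gamma s^2/(Nv+bs))$.
\end{theorem}

\begin{theorem}[\citealp{Hub}]\label{thm:huber}
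Let $A>1$ and $\eta\in(0,1)$. Given independent flips of a coin of unknown bias $a$ with $Aa\le1-\eta$, one can flip a coin of bias exactly $Aa$ using $O(A/\eta)$ flips in expectation.
\end{theorem}

If $h:[0,1]\to[0,b]$ can be evaluated with one query, then a coin of bias $\exp(-\int_0^1h)$ costs $b$ queries in expectation. It comes up heads when a unit Poisson process on $[0,1]\times[0,b]$ has no point below the graph of $h$. We call this a \emph{Poisson coin}.

\section{A kinetic kernel}\label{sec:kernel}

\subsection{Algorithm}

Fix a preconditioner $B\succ0$, and put $g=B^{1/2}\nabla V(x)$ and $\rho=(|g|^2+\ell^2)^{1/2}$. A \emph{flight} from $x$ draws a momentum $p\sim\mathsf N(0,I)$ and a duration $\tau\sim\mathsf{Exp}(1)$. It follows $\dot x=B^{1/2}p$ for time $\tau$, with two kinds of jumps.
\begin{itemize}[leftmargin=*]
\item \emph{Bounces.} Marks $z\in\R$ arrive with intensity $\rho\,\xi_+\,\mathsf N(0,1)(dz)$, where $\xi=(\ip{g,p}+\ell z)/\rho$. At an arrival, draw $\zeta>0$ with the Rayleigh density $\zeta e^{-\zeta^2/2}$ and replace $p$ by $p-(\xi+\zeta)g/\rho$.
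\item \emph{Refreshments.} At rate $\ell$, replace $p$ by a draw from $\mathsf N(\sqrt{1-1/\ell}\,p,\,I/\ell)$.
\end{itemize}
Let $\sP_B(x,\cdot)$ be the law of the final position. Appendix~\ref{app:impl} simulates a flight exactly.

\subsection{Analysis}

Write $\cE_B(f)=\ip{f,(I-\sP_B)f}_\pi$, and let $\cL_B=\tr(B\nabla^2)-\ip{B\nabla V,\nabla}$ be the Langevin generator.

\begin{proposition}[Dirichlet form]\label{prop:dir}
The kernel $\sP_B$ is reversible for $\pi$, and $\|\sP_Bf\|^2\le\ip{f,\sP_Bf}_\pi$. For $f\in L^2(\pi)$ and $\phi=(I-\cL_B)^{-1}f$,
\begin{equation}\label{eq:dir}
\|f-\phi\|^2+\E_\pi|\nabla\phi|_B^2\lesssim\cE_B(f).
\end{equation}
\end{proposition}

Applying Theorem~\ref{thm:lc}(i) to $\phi$ gives
\begin{equation}\label{eq:gap}
\Var_\pi f\lesssim(1+\iota\,\|B^{-1/2}\Sigma B^{-1/2}\|)\,\cE_B(f).
\end{equation}
So $B$ should be large. The next bound shows that flights stay cheap as long as a translate of the ellipsoid of $B$, suitably scaled, fits in $\cK$. This holds even far from equilibrium.

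\begin{proposition}[Cost]\label{prop:cost}
Let $\|B\|\le\poly$, and run $n$ flights from a warm law $\mu$. The expected number of queries is at most $ne^w\,\poly$. If also $D_{\mathsf{KL}}(\mu\,\|\,\pi)\lesssim n$, $y+rB^{1/2}\Ball\subset\cK$ and $\E_\mu|x-y|_{B^{-1}}^2\le R^2$, then it is
$O(\iota\,(n\ell+(n\ell+R^2)/r))$.
\end{proposition}

The proofs are in Appendix~\ref{app:kernel}.

\section{Rounding with exponentially small failure probability}\label{sec:round}

\subsection{Algorithm}

Set $K=\lceil C\iota^4\rceil$, $N=\lceil CK\ell\rceil$ and $D=100\ell$. A \emph{round} runs $N$ flights with the current $B$. If the positions are $X_0,\dots,X_N$, the increments are $\Delta_i=X_i-X_{i-1}$ and the durations are $\tau_i$, it then updates
\[
B\leftarrow B+G,\qquad G=\frac1N\sum_{i=1}^N\frac{\Delta_i\Delta_i^\top}{\tau_i}.
\]
An \emph{attempt} starts from $B=I$ and has three stages. It is abandoned if $\|B\|$ ever exceeds $(\kappa\ell)^{20}$.
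\begin{enumerate}[leftmargin=*]
\item Perform $K$ rounds, each from a fresh $X_0\sim\nu$. Call the result $B'$.
\item Perform $K$ more rounds, each from a fresh $X_0$ generated as follows. Start from $\nu$. For $k$ running through the powers of two, from the first one above $w$ down to $4$, make $Ck$ flights with preconditioner $(D/k)^2B'$. Then make $C\iota^2$ flights with preconditioner $D^2B'$.
\item Make two independent runs of $2N$ flights from $\nu$ with the final $B$, and keep the last $N$ positions of each. Let $y$ be the mean of the first set and let $Y_1,\dots,Y_N$ be the second. Accept $B$ if $\frac1N\sum_i(Y_i-y)(Y_i-y)^\top\preceq6B$.
\end{enumerate}
The kernel $\mathsf T$ repeats attempts, independently of its input $x$, until some $B$ is accepted. It then makes $N$ flights from $x$ with this $B$.

\subsection{Analysis}

Let $D_B$ be the diameter of $\cK$ in the norm $|\cdot|_{B^{-1}}$. Set $\theta=C\sqrt{\log K}$ and $r=1/(6\theta(2K+1))$. For a given round, write $\sz(u)=\frac1N\sum_i|\ip{u,\Delta_i}|$.

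\begin{lemma}[One round]\label{lem:round}
For any $B\succ0$ and any warm start, the following hold except with negligible probability.
\begin{enumerate}[label=\textup{(\roman*)}]
\item All $X_i$ lie in $\cK$, $G\preceq CB$, and $\frac12\sz(u)^2\le|u|_G^2\le2\theta\,|u|_B\,\sz(u)+|u|_B^2/K$ for all $u$.
\item If $D_B\ge D$, then $D_{B+G}\le(1-c)D_B$.
\end{enumerate}
\end{lemma}

Part (i) will keep an ellipsoid of $B$ inside $\cK$. Part (ii) gives $D_{B'}\le D$, which is enough to generate approximate samples. These in turn complete the rounding.

\begin{lemma}[Second stage]\label{lem:second}
Suppose $B'\succeq I$ and $D_{B'}\le D$. In the second stage, the block with parameter $k$ starts from a density $f$ with $\|f\|^2\le e^{2k}$, and the last block starts with $\|f\|^2\le e^4$. If the abandonment rule is ignored, the final $B$ satisfies $\Sigma\preceq B$ with probability at least $0.9$.
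\end{lemma}

\begin{lemma}[The test]\label{lem:test}
If $\Sigma\preceq B$, then the third stage accepts with probability at least $0.9$. There is a universal constant $C_2$ such that, if $\Sigma\not\preceq C_2B$, it accepts with negligible probability.
\end{lemma}

The second assertion does not assume that the test runs have mixed.

\begin{theorem}[Exponentially accurate mixing]\label{thm:mix}
Under Assumption~\ref{as}, $\pi\mathsf T=\pi$. For every warm $\mu$ we have $D_{\mathsf{TV}}(\mu\mathsf T,\pi)\le e^{-10w}$, and applying $\mathsf T$ to a draw from $\mu$ takes $O(d^2\iota^{20})$ queries in expectation.
\end{theorem}

This is Result~2. The proofs are in Appendix~\ref{app:round}.

\section{Exact sampling}\label{sec:exact}

\subsection{Algorithm}

We first pass to a finite state space.

\begin{lemma}[Labels]\label{lem:labels}
There is a randomized map from $\R^d$ to a set of $n\le e^w$ labels, which includes two labels $o$ and $*$, with the following properties. Let $\varpi$ be the law of the label of $X\sim\pi$, and let $\pi_i$ be the law of $X$ given label $i$. There is a number $M\le e^w$ such that:
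\begin{enumerate}[label=\textup{(\roman*)}]
\item $\varpi_i\ge e^{-w}$ for all $i$, so each $\pi_i$ is warm, and $\varpi_*\le2/M$.
\item Labelling a point takes $O(\iota)$ queries, and listing all labels takes at most $e^w$.
\item An exact draw from $\pi_i$ with $i\ne*$ takes $O(1)$ queries in expectation. An exact draw from $\pi_*$ or from $\pi$ takes at most $M$.
\end{enumerate}
\end{lemma}

Let $Q$ be the transition matrix that, from label $i$, draws a point from $\pi_i$, applies $\mathsf T$ and labels the result. Then $\varpi Q=\varpi$. By Theorem~\ref{thm:mix}, the matrix $\sE=Q-\one\varpi$ has entries of size at most $\delta=e^{-10w}$. Since $Q\one=\one$ and $\varpi Q=\varpi$, we have $Q^3=\one\varpi+\sE^3$. With $\epsilon=e^{-26w}$, this gives
\begin{equation}\label{eq:mixture}
\varpi=(1-\epsilon)\,Q^3(o,\cdot)+\epsilon\,\mathcal R,\qquad\text{where}\quad\mathcal R=\varpi-\frac{1-\epsilon}{\epsilon}\,\sE^3(o,\cdot).
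\end{equation}

\begin{lemma}[The remainder]\label{lem:rem}
The vector $\mathcal R$ is a probability distribution. It can be sampled exactly with $O(e^{22w})$ queries in expectation.
\end{lemma}

The \emph{exact sampler} is as follows. With probability $1-\epsilon$, obtain a label $i$ by three steps of $Q$ from $o$. Otherwise draw $i\sim\mathcal R$. In either case, return a fresh draw from $\pi_i$.

\subsection{Analysis}

\begin{theorem}[Exact sampling]\label{thm:main}
Under Assumption~\ref{as}, the exact sampler terminates almost surely and its output has law $\pi$. It makes $O(d^2\log^{20}(e\kappa d))$ gradient queries in expectation.
\end{theorem}

\begin{proof}
By \eqref{eq:mixture} the label has law $\varpi$, so the output has law $\sum_i\varpi_i\pi_i=\pi$. The first branch applies $\mathsf T$ three times, each time from a warm law, and Theorem~\ref{thm:mix} bounds this cost. Each label in that branch equals $*$ with probability at most $2/M+\delta$, so the draws from the $\pi_i$ add $O(1)$. The second branch contributes $\epsilon\cdot O(e^{22w})=O(e^{-4w})$.
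\end{proof}

The same accounting shows that the expected number of arithmetic operations is polynomial in $d$ and $\log\kappa$. We have not optimized the power of the logarithm. Lemmas~\ref{lem:labels} and~\ref{lem:rem} are proved in Appendix~\ref{app:exact}.

\appendix

\section{Implementation}\label{app:impl}

\subsection{Bounce times}

Along a straight segment from $(x,p)$, the bounce rate at time $s$ is $\lambda(s)=\E_z(q(s)+\ell z)_+$, where $q(s)=\frac{d}{ds}V(x+sB^{1/2}p)$. One query evaluates $\lambda(s)$, and $\lambda$ is nondecreasing because $V$ is convex. Given the time of a bounce, its mark has an explicit one-dimensional law.

\begin{lemma}\label{lem:line}
The first bounce in $[0,t]$, if there is one, can be sampled exactly with $O(\log(2+t\lambda(t)))$ queries in expectation.
\end{lemma}

\begin{proof}
Start with $a=0$ and $h=t$. Halve $h$ until $h\lambda(a+h)\le1$, and simulate the arrivals in $[a,a+h]$ by thinning a Poisson process of rate $\lambda(a+h)$. If there is none, replace $a$ by $a+h$ and repeat, stopping when $a=t$. Each interval costs $O(1)$ expected queries, and there are $O(\log(2+t\lambda(t)))$ halvings in all. If a value $h<t$ is adopted at position $a$, then $2h\lambda(a+2h)>1$. Hence each interval of that length after the first two contains an arrival with probability at least $1-e^{-1/2}$. Each value of $h$ is therefore used for $O(1)$ intervals in expectation.
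\end{proof}

\subsection{A slow exact sampler}

\begin{lemma}\label{lem:slow}
There is $M=(\kappa\ell)^{Cd}$ such that the following holds. If $1\le\omega\le e^{V/2}$ and $\omega$ can be evaluated with $O(\iota)$ queries, then the law proportional to $\omega\pi$ can be sampled exactly with at most $M$ queries in expectation.
\end{lemma}

\begin{proof}
Propose $x$ with density proportional to $\exp(-|x|/(36\sqrt\kappa))$, and accept it with probability
\[
a(x)=\omega(x)\exp\bigl(V(0)-V(x)+|x|/(36\sqrt\kappa)-2d-1\bigr).
\]
By Lemma~\ref{lem:basic} below, $a(x)\le1/e$, and a proposal is accepted with probability at least $(e\kappa d)^{-O(d)}$.

To flip this coin, note that $q(t)=\ip{\nabla V(tx),x}$ is nondecreasing and $|x|^2$-Lipschitz. Let $\hat q$ be its left-endpoint approximation on $\lceil|x|^2\rceil$ equal subintervals of $[0,1]$, so that $0\le q-\hat q\le1$. Replacing $V(x)-V(0)=\int q$ by $\int\hat q$ in $a(x)$ gives a computable number $\hat a(x)\le1$. We flip a coin of bias $\hat a(x)$ and a Poisson coin for $q-\hat q$, and accept if both are heads. A proposal costs $\poly$ queries in expectation.
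\end{proof}

\section{Technical tools}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as} and our normalization, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\nabla V|^2\le2V$, $V(x)\le2d+|x|^2$, and $e^{-2d}\le\int e^{-V}\le(18\kappa)^{d/2}$. In particular $\Ball\subset\cK$ and $\nu$ is warm.
\item $\E_\pi e^{V/2}\le2^d$.
\item For every $y$ and every Lipschitz $h\ge0$, $\E_\pi\ip{\nabla h(x),y-x}\le(d+V(y))\,\E_\pi h$.
\item $|y|\le18\sqrt\kappa\,(d+V(y))$ for every $y$. In particular $D_I\le72\sqrt\kappa\,\ell$.
\item If $D_B\le D$ and $x^\star$ minimizes $V$, then $\pi(|x-x^\star|_{B^{-1}}>s)\le e^{-\ell s/(4D)}$ for $s\ge D$. In particular $\E_\mu|x-y|_{B^{-1}}^2\lesssim D^2$ for every warm $\mu$ and every $y\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two bounds follow from smoothness, and the second gives the lower bound on the integral. For the upper bound, $\log\int e^{-V}$ is at most the entropy of $\pi$, which is at most that of $\mathsf N(0,\kappa I)$.

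(ii) Integrate the inequality $e^{-V(x)/2}\le e^{-V((x+x^\star)/2)}$.

(iii) By integration by parts the left side equals $\E_\pi[h\,(d+\ip{\nabla V,y-x})]$. By convexity, $\ip{\nabla V(x),y-x}\le V(y)$.

(iv) Let $\bar x$ be the mean of $\pi$, let $u=(y-\bar x)/|y-\bar x|$, and take $h=(\ip{u,x-\bar x}+2\sqrt\kappa)_+$ in (iii). Chebyshev's inequality gives $\pi(h>0)\ge3/4$, and $\E h\le3\sqrt\kappa$. Thus $\frac34|y-\bar x|\le\sqrt\kappa+3\sqrt\kappa(d+V(y))$, so $|y-\bar x|\le6\sqrt\kappa(d+V(y))$. Apply this also at $y=0$.

(v) Convexity along rays from $x^\star$ gives $V\ge\ell s/D$ on the event in question. Now use (ii).
\end{proof}

\section{Proofs from Section~\ref{sec:kernel}}\label{app:kernel}

The change of variables $x\mapsto B^{-1/2}x$ reduces a flight to the case $B=I$, for a convex potential with bounded Hessian. We call this \emph{whitening}, and use it throughout the remaining proofs.

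\subsection{Proof of Proposition~\ref{prop:dir}}

\paragraph{Step 1: Reversibility.}
Let $\bar\pi=\pi\otimes\mathsf N(0,I)$, and let $\mathsf S$ denote the flip $p\mapsto-p$. Decompose the standard Gaussian vector $(p,z)$ as $\upsilon+\xi\mathbf n$, where $\mathbf n=(g,\ell)/\rho$ and $\upsilon\perp\mathbf n$. A bounce replaces $\xi$ by $-\zeta$. Weighted by the bounce intensity, $\xi$ and $\zeta$ are independent Rayleigh variables. The symmetry $(\upsilon,\xi,\zeta)\mapsto(-\upsilon,\zeta,\xi)$ shows that the jump measure under $\bar\pi$ is invariant under $(p,p')\mapsto(-p',-p)$. The same is true for refreshments. Hence the jump operator $J$ satisfies $J^*=\mathsf SJ\mathsf S$.

The total jump rate satisfies $\lambda(x,p)-\lambda(x,-p)=\ip{g,p}$. Therefore straight-line motion killed at the first jump, with semigroup $U_t$, satisfies $U_t^*=\mathsf SU_t\mathsf S$. Expanding in the number of jumps gives the same identity for the process up to explosion. In particular $\bar\pi$ is subinvariant, so the expected number of jumps by time $t$ is at most $t\,\E_{\bar\pi}\lambda<\infty$. There is thus no explosion, $\bar\pi$ is invariant, and $\sP=\sP_I$ is reversible.

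\paragraph{Step 2: Dissipation.}
By density we may assume that $f$ is bounded. Let $F(x,p)=\E[f(x_\tau)\mid x_0=x,\,p_0=p]$ and $\widetilde F=\mathsf SF$. Conditioning on the first jump shows that $F$ is continuous along straight segments. The process equal to $F(x_t,p_t)$ before $\tau$, and to $f(x_\tau)$ afterwards, is a bounded martingale. Under $\bar\pi$, the expected sum of its squared jumps is at most $\|f\|^2-\|F\|^2=2\cE(f)-\|f-F\|^2$. The jump at $\tau$ contributes $\|f-F\|^2$, and the bounces contribute $\mathcal J=\E[\rho\,\xi_+(F(x,p')-F(x,p))^2]$. Hence
\begin{equation}\label{eq:diss}
\mathcal J+2\|f-F\|^2\le2\cE(f).
\end{equation}
Expanding the square gives $\|\sP f\|^2\le\|F\|^2\le\ip{f,\sP f}$.

By Step 1, both terms on the left of \eqref{eq:diss} are unchanged when $F$ is replaced by $\widetilde F$. Fix $(x,\upsilon)$ and regard $\widetilde F$ as a function of $\xi$. Let $b(x,\upsilon)$ be its mean under the Rayleigh law. Since $\xi$ and $\zeta$ are independent under the bounce intensity, $\mathcal J=\E[\rho\,|\xi|\,(\widetilde F-b)^2]$.

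\paragraph{Step 3: A test function.}
Let $\cG$ be the generator of the motion during a flight. Take $\phi\in C_c^\infty$, and put $\psi=\ip{p,\nabla\phi}$ and $a=\ip{g,\nabla\phi}$. Then
\[
\cG\psi=p^\top\nabla^2\phi\,p-a\,\E_zm(\xi)-\gamma_0\psi,\qquad m(\xi)=\xi_+(\xi+\E\zeta),
\]
where $\gamma_0=\ell(1-\sqrt{1-1/\ell})\in[0,1]$. For standard Gaussian $\xi$ we have $\E m(\xi)=1$. Dynkin's formula at the exponential time $\tau$ gives $\E[f(x_0)(\psi-\cG\psi)(x_\tau,p_\tau)]=\E[f\psi]=0$. By time reversal, this says that
\[
\E[\widetilde F\,(\Gamma-am(\xi))]=0,\qquad\Gamma=p^\top\nabla^2\phi\,p-(1+\gamma_0)\psi.
\]
Let $\omega(\xi)=\one\{|\xi|\ge1/d\}/\Pr(|\xi|\ge1/d)$. Then $\E\omega=1$, $\Var\omega\lesssim1/d$ and $\E[(m-\omega)^2/|\xi|]\lesssim\log(ed)$. It follows that
\begin{equation}\label{eq:test}
\ip{f,\cL\phi}=\E[f(\Gamma-a\omega)]=\E[(f-\widetilde F)(\Gamma-a\omega)]+\E[(\widetilde F-b)\,a\,(m-\omega)].
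\end{equation}
By Bochner's identity and convexity, $\E\|\nabla^2\phi\|_{\mathrm F}^2\le\|\cL\phi\|^2$. Since $a=\Delta\phi-\cL\phi$, this gives $\|a\|\le2\sqrt d\,\|\cL\phi\|$. The decomposition
\[
\Gamma-a\omega=(p^\top\nabla^2\phi\,p-\Delta\phi)+\cL\phi+a(1-\omega)-(1+\gamma_0)\psi
\]
then shows that $\|\Gamma-a\omega\|\lesssim\|\cL\phi\|+\|\nabla\phi\|$. By Cauchy--Schwarz and $\rho\ge\ell\ge d\log(ed)$, the last term of \eqref{eq:test} has size at most $C\sqrt{\mathcal J\log(ed)/\ell}\,\|a\|\lesssim\sqrt{\mathcal J}\,\|\cL\phi\|$. With \eqref{eq:diss} we obtain
\[
|\ip{f,\cL\phi}|\lesssim\sqrt{\cE(f)}\,(\|\cL\phi\|+\|\nabla\phi\|).
\]
This extends to the domain of $\cL$, for which $C_c^\infty$ is a core. For $\phi=(I-\cL)^{-1}f$, the left side equals $\|\cL\phi\|^2+\|\nabla\phi\|^2$, and $\cL\phi=\phi-f$. This proves \eqref{eq:dir}.\qed

\subsection{Proof of Proposition~\ref{prop:cost}}

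\paragraph{Step 1: Queries per segment.}
Consider a segment that starts at $(x,p)$, and put $Y=V(x)+|p|^2$. Apply Lemma~\ref{lem:line} up to the next refreshment or the end of the flight. Since $\lambda(t)\le\ell+|g||p|+t\|B\||p|^2$, the expected cost is $O(\iota+Y\one\{Y\ge\ell\})$. In stationarity, by the symmetry of the jump measure, the starting points of the segments of a flight have intensity at most $\poly\cdot(1+Y)\,\bar\pi$. This proves the crude bound. Since $\E_{\bar\pi}e^{Y/4}\le2^d$, the terms $Y\one\{Y\ge\ell\}$ contribute at most $e^{w-c\ell}\,\poly\le1$ per flight. There are $n\ell$ refreshments in expectation, so it remains to count bounces.

\paragraph{Step 2: Momenta.}
Whiten, and let $\E_i$ denote expectation over the final state $(x,p)$ of flight $i$. Because $\tau$ is exponential, the expected time integral of a function over that flight equals its $\E_i$-expectation. Let $H_i$ be the relative entropy of the law of $X_i$ with respect to $\pi$. By data processing and the chain rule, the conditional relative entropy of $p$ given $x$ under $\E_i$, with respect to $\mathsf N(0,I)$, is at most $H_{i-1}-H_i$. Put $\bar m=\E_zm(\xi)$, and note that $\bar m\lesssim1+\ip{g/\rho,p}^2$. The Donsker--Varadhan inequality and $H_0\lesssim n$ give
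\[
\sum_i\E_i|p|^2\lesssim nd,\qquad\sum_i\E_i\bar m\lesssim n.
\]

\paragraph{Step 3: Bounces.}
Dynkin's formula for $\ip{x-y,p}$ and for $|x-y|^2$ gives
\[
\E_i[\bar m\ip{g,x-y}]=\E_i|p|^2-\tfrac{1+\gamma_0}2\,\E\bigl[|X_i-y|^2-|X_{i-1}-y|^2\bigr].
\]
Since $V\le\ell$ on $y+r\Ball$ and $V\ge0$, convexity gives $\ip{g,x-y}\ge r|g|-\ell$. Summing over $i$ yields $r\sum_i\E_i[\bar m|g|]\lesssim n\ell+R^2$. The bounce rate is $\rho\,\E_z\xi_+\le(|g|+\ell)\,\bar m$, and the claim follows.\qed

\section{Proofs from Section~\ref{sec:round}}\label{app:round}

\subsection{Proof of Lemma~\ref{lem:round}}

Whiten so that $B=I$. Probabilities under a warm start are at most $e^w$ times those in stationarity. For the analysis, continue the flights indefinitely. By Lemma~\ref{lem:basic}(ii) and standard tail bounds, except with negligible probability,
\begin{equation}\label{eq:good}
X_0,\dots,X_N\in\cK,\qquad\sum_{i\le N}\tau_i\le2N,\qquad\int_0^{2N}|p_t|^2\,\one\{|p_t|^2>\ell\}\,dt\le1.
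\end{equation}

\paragraph{Step 1: Large momenta.}
Fix a unit vector $u$ and a threshold $\vartheta\ge5$, and write $s=\ip{u,p}$. Let $\mathsf O$ be the refreshment kernel. For $\psi_0=e^{s^2/4}$, a Gaussian integral gives $\mathsf O\psi_0/\psi_0\le(1+1/\ell)\,e^{-s^2/(8\ell)}$. For $\psi=e^{\vartheta^2/4}+\psi_0$, it follows that
\[
\ell\Bigl(1-\frac{\mathsf O\psi}\psi\Bigr)\ge\frac{\psi_0}\psi\Bigl(\frac{\min\{s^2,\ell\}}{10}-1\Bigr)\ge h-13e^{-\vartheta^2/4},\qquad h=\frac{\min\{s^2,\ell\}}{40}\,\one\{|s|\ge\vartheta\}.
\]
Since $\mathsf O$ is reversible, $\ip{f,\mathsf Of}\le\E[f^2\,\mathsf O\psi/\psi]$ for all $f$. Therefore $\ell(\mathsf O-I)+h\preceq13e^{-\vartheta^2/4}I$ on $L^2(\bar\pi)$. This operator is bounded, and the rest of the generator of the concatenated flights generates a contraction semigroup. The Feynman--Kac and Trotter formulas give
\[
\E_{\bar\pi}\exp\int_0^{2N}h(p_t)\,dt\le\exp(26Ne^{-\vartheta^2/4}).
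\]
So the integral is at most $26Ne^{-\vartheta^2/4}+\ell$, except with probability $e^{w-\ell}$. On \eqref{eq:good}, the square root of $\int_0^{2N}(|\ip{u,p_t}|-\vartheta)_+^2\,dt$ is $\poly$-Lipschitz in $u$. A union bound over a net of size $(\kappa\ell)^{O(d)}$ shows that, except with negligible probability,
\begin{equation}\label{eq:heavy}
\frac1N\int_0^{2N}(|\ip{u,p_t}|-\vartheta)_+^2\,dt\lesssim e^{-\vartheta^2/4}+\frac\ell N\qquad\text{for all unit }u\text{ and }\vartheta\in\{5,\theta\}.
\end{equation}

\paragraph{Step 2: Part (i).}
Let $s_i=\ip{u,\Delta_i}/\tau_i$, the time average of $s$ over flight $i$. Then $|u|_G^2=\frac1N\sum_i\tau_is_i^2$. Jensen's inequality and \eqref{eq:heavy} with $\vartheta=5$ give $G\preceq CI$. With $\vartheta=\theta$, the left side of \eqref{eq:heavy} is at most $1/K$. The upper bound in (i) follows from Jensen's inequality and $s_i^2\le2\theta|s_i|+(|s_i|-\theta)_+^2$. The lower bound follows from Cauchy--Schwarz and $\sum_i\tau_i\le2N$.

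\paragraph{Step 3: Escape from slabs.}
Suppose $D_B\ge D$. Let $U$ be the set of directions of chords of $\cK$ of length at least $D_B/2$. Fix $u\in U$ and a slab $S$ of width one with normal $u$. We claim that $\cE(f)\gtrsim\|f\|^2$ for every $f$ supported on $S\cap\cK$.

It suffices to treat bounded $f$, for which $\phi=(I-\cL)^{-1}f$ is $C^1$. Let $\psi=(1-\mathrm{dist}(\cdot,S\cap\cK))_+\,\phi$. Then $|f-\psi|\le|f-\phi|$ and $|\nabla\psi|\le|\nabla\phi|+|f-\phi|$. After possibly changing the sign of $u$, one endpoint $y$ of the chord satisfies $\ip{u,y-x}\ge D_B/5$ and $|y-x|\le2D_B$ on the support of $\psi$. Lemma~\ref{lem:basic}(iii) with $h=\psi^2e^{\ip{u,x}}$ gives
\[
\frac{D_B}5\,\E h-4D_B\,\E[|\psi||\nabla\psi|e^{\ip{u,x}}]\le2\ell\,\E h\le\frac{D_B}{50}\,\E h.
\]
The weight $e^{\ip{u,x}}$ varies by a factor of at most $e^3$ on the support of $\psi$. Hence $\|\psi\|\lesssim\|\nabla\psi\|$, and the claim follows from \eqref{eq:dir}.

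\paragraph{Step 4: Part (ii).}
Partition $\R^d$ into such slabs $S_j$, with a uniformly random offset. By the claim and $\sP\succeq0$, the operator $\sum_j\one_{S_j\cap\cK}\,\sP\,\one_{S_j\cap\cK}$ has norm at most $1-c$. Its average over the offset is the kernel $\sP(x,dx')\,(1-|\ip{u,x'-x}|)_+$ on $\cK\times\cK$. Since $e^{-t}\le\frac12+\frac12(1-t)_+$ for $t\ge0$, we get
\[
\E_\pi\bigl[e^{-N\sz(u)}\,\one\{X_0,\dots,X_N\in\cK\}\bigr]\le(1-c/2)^N.
\]
On \eqref{eq:good}, $\sz$ is $3\sqrt\ell$-Lipschitz. A net argument gives $\sz\ge c/8$ on all of $U$, except with negligible probability. By (i), $|u|_G\gtrsim1$ on $U$, and $(I+G)^{-1}\preceq I-G/(1+C)$. So every chord of length at least $D_B/2$ shrinks by a constant factor, and no chord grows.\qed

\subsection{Proof of Lemma~\ref{lem:second}}

\paragraph{Step 1: The starting points.}
Whiten so that $B'=I$. Let $\pi(A)=e^{-s}$ with $s\ge1$. Apply Theorem~\ref{thm:lc}(ii) around $x^\star$ with $R=D\max\{1,8(s+1)/\ell\}$. By Lemma~\ref{lem:basic}(v), the mass outside this ball is at most $e^{-2s-2}$. Hence $\pi^+(A)\gtrsim\min\{s,\ell\}\,\pi(A)/D$. For $4\le k\le\ell$, the co-area formula applied to $\psi^2$ now gives
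\[
\|\psi\|\lesssim(D/k)\,\|\nabla\psi\|\qquad\text{whenever }\pi(\psi\ne0)\le e^{-k/4}.
\]
Let $f$ be a bounded density with $\|f\|^2\ge e^k$, and let $\phi$ be as in Proposition~\ref{prop:dir} for the preconditioner $(D/k)^2I$. Then $\phi$ is also a density. So $\psi=(\phi-\|f\|/2)_+$ is nonzero on a set of mass at most $2e^{-k/2}\le e^{-k/4}$. It follows that
\[
\tfrac12\|f\|\le\|f-\phi\|+\|\psi\|\lesssim\|f-\phi\|+(D/k)\|\nabla\phi\|\lesssim\sqrt{\cE(f)}.
\]
Each flight in block $k$ therefore multiplies $\|f\|^2$ by at most $1-c$ until it drops below $e^k$. This proves the first assertion. In the last block, \eqref{eq:gap} and Lemma~\ref{lem:basic}(v) give a spectral gap of at least $c/\iota$. Each starting point is thus within total variation distance $1/(100K)$ of $\pi$. At a cost of $0.01$ in probability, we may assume that these points are independent draws from $\pi$.

\paragraph{Step 2: The rounds.}
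Let $j=\lceil\log(ed)\rceil$ and $\Phi(B)=\tr[(B^{-1}\Sigma)^j]$. Whiten so that the current $B$ is $I$, and suppose $\|\Sigma\|>1$. Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$. Applying \eqref{eq:gap} to $\ip{u,\cdot}$ gives $\E\ip{u,\Delta_1}^2\gtrsim\sigma^2/(\iota\|\Sigma\|)$. In stationarity $\E[\tau_1\ip{u,\Delta_1}^2]\le\E\tau_1^3=6$, so Cauchy--Schwarz gives $\E|u|_G^2\gtrsim\sigma^4/(\iota\|\Sigma\|)^2$. Since $\tr\Sigma^{j+2}\ge d^{-2/j}\|\Sigma\|^2\tr\Sigma^j$, we obtain
\[
\E\tr(\Sigma^jG)\gtrsim\Phi(I)/\iota^2.
\]
Also $\E|u|_G^4\le6$, so this bound survives the removal of the negligible event $G\not\preceq CI$. When $G\preceq CI$, the Lieb--Thirring inequality gives
\[
\Phi(I+G)\le\tr(\Sigma^j(I+G)^{-j})\le\Phi(I)-\tr(\Sigma^jG)/(1+C).
\]
The potential $\Phi$ never increases. So each round multiplies it by at most $1-c/\iota^2$ in conditional expectation, for as long as $\Sigma\not\preceq B$. Initially $\Phi\le d\kappa^j\le e^{2\iota^2}$, and $\Phi>1$ whenever $\Sigma\not\preceq B$. After $K$ rounds, Markov's inequality bounds the probability that $\Sigma\not\preceq B$ by $0.01$.\qed

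\subsection{Proof of Lemma~\ref{lem:test}}

Whiten so that $B=I$.

\paragraph{Step 1: Good preconditioners pass.}
If $\Sigma\preceq I$, the spectral gap is at least $c/\iota$. After $N$ flights both runs are stationary, up to a negligible error in total variation. Then $\E|y-\bar x|^2\lesssim d\iota/N$, where $\bar x$ is the mean of $\pi$. So $|y-\bar x|\le1$ with probability $0.99$. By Theorem~\ref{thm:lc}(iii), all $|Y_i-\bar x|^2$ are at most $b=Cd\iota^2$ with probability $0.99$. Apply Theorem~\ref{thm:bern}, with $v=b$ and $s=N$, to the centered version of $(x-\bar x)(x-\bar x)^\top\one\{|x-\bar x|^2\le b\}$. It shows that $\frac1N\sum_i(Y_i-\bar x)(Y_i-\bar x)^\top\preceq2I$ with probability $0.98$. On these events the test accepts.

\paragraph{Step 2: A fixed point.}
Condition on $y$, and translate so that $y=0$. Let $\Lambda=10^6$. For $A\succeq0$ with $\tr A=1$, let $E_A=\{x:x^\top Ax\le\Lambda\}$, and let $\mathcal M(A)$ be the second moment matrix of $\pi$ conditioned on $E_A$. The map $\mathcal M$ is continuous. By Kakutani's theorem, some $A$ maximizes $A'\mapsto\tr(A'\mathcal M(A))$ over the same set of matrices. For this $A$,
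\[
\|\mathcal M(A)\|=\tr(A\,\mathcal M(A))\le\Lambda.
\]
Write $E=E_A$ and $S=E/10$. By Theorem~\ref{thm:lc}(i), $\pi$ conditioned on $E$ has Poincar\'e constant $O(\iota)$.

\paragraph{Step 3: If $\pi(S)>0.9\,\pi(E)$, then $\Sigma\preceq C_2I$.}
Suppose that $\pi(S)<2/3$. Choose $t>1$ with $\pi(S)=\frac23\pi(tE)$. Theorem~\ref{thm:lc}(iii), for $\pi$ conditioned on $tE$, gives $\pi(E)\ge0.98\,\pi(tE)$. This contradicts $\pi(S)>0.9\,\pi(E)$. Hence $\pi(E)\ge2/3$. For each unit vector $u$, Markov's inequality on $E$ gives $\pi(\ip{u,x}^2\le10\Lambda)\ge0.6$. A second use of Theorem~\ref{thm:lc}(iii) gives $\E_\pi\ip{u,x}^2\le C_2$.

\paragraph{Step 4: If $\pi(S)\le0.9\,\pi(E)$, then the test rejects.}
Let $\bar\phi$ be the mean of a function $\phi$ on $E$. Integrating $\bar\phi^2\le2\phi^2+2(\phi-\bar\phi)^2$ over $E\setminus S$, and using the Poincar\'e inequality on $E$, gives $\|\phi\|^2\le21\|\phi\one_{S^c}\|^2+C\iota\|\nabla\phi\|^2$. By \eqref{eq:dir}, there is $\gamma\in[c/\iota,1/2]$ such that
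\[
\cE(f)\ge\gamma\,(\|f\|^2-100\,\|f\one_{S^c}\|^2)\qquad\text{for all }f.
\]
Let $h=1$ on $S$ and $h=(1+200\gamma)^{-1/2}$ elsewhere. The last display implies $\|h\sP h\|\le1-\gamma$. Hence $\E_\pi\prod_{i\le N}h(Y_i)^2\le(1-\gamma)^{N-1}$.

If the test accepts, then $\frac1N\sum_iY_i^\top AY_i\le6$. At most $600N/\Lambda\le N/400$ of the points then lie outside $S$, so $\prod_ih(Y_i)^2\ge e^{-\gamma N/2}$. From a warm start, this has probability at most $2e^{w-\gamma N/2}$, which is negligible.\qed

\subsection{Proof of Theorem~\ref{thm:mix}}

Given the past, every run of flights in an attempt starts from a warm law. Except with negligible probability, the conclusions of Lemma~\ref{lem:round} hold in all rounds, and the starting points in the first stage satisfy $|X_0|^2\le\ell$. Call a history \emph{good} if this has been so up to the present. Let $B_k$ be the preconditioner after $k$ rounds, and let $\sz_k$ belong to the round that uses it.

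\paragraph{Step 1: An inscribed ellipsoid.}
On a good history, $|u|_{B_{k+1}}\le\sqrt{1+1/K}\,|u|_{B_k}+\theta\,\sz_k(u)$. Therefore
\[
|u|_{B_k}\le e\Bigl(|u|+\theta\sum_{j<k}\sz_j(u)\Bigr),\qquad k\le2K.
\]
The Minkowski average of the segments $[X_{i-1},X_i]$ of round $j$ lies in $\cK$. It is centrally symmetric, with support function $\sz_j/2$ about its center. Average these $k$ sets and $\Ball$, and compare support functions. This gives
\begin{equation}\label{eq:ball}
y_k+rB_k^{1/2}\Ball\subset\cK,
\end{equation}
where $y_k$ is a convex combination of $0$ and of earlier positions. By Lemma~\ref{lem:basic}(iv), $\|B_k\|\le(\kappa\ell)^{20}$, so the attempt is not abandoned. By the same lemma and Lemma~\ref{lem:round}(ii), $D_{B'}\le D$.

\paragraph{Step 2: Cost of an attempt.}
In a round $j<k$ we have $|\ip{u,X_i-X_0}|\le N\sz_j(u)\le\sqrt2N|u|_{B_k}$ for all $u$. Since $B_k\succeq I$, it follows that $|y_k|_{B_k^{-1}}\lesssim N$ during the first stage. Proposition~\ref{prop:cost} thus applies there with $R\lesssim N$. After the first stage it applies with $R\lesssim D$, by Lemma~\ref{lem:basic}(v). On a good history, each round and each test run therefore costs $O(\iota N^2/r)=O(d^2\iota^{16})$ queries in expectation.

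In the block with parameter $k$, the radius in \eqref{eq:ball} becomes $rk/D$ and $R\lesssim k$. The relative entropy is at most $2k$ by Lemma~\ref{lem:second}. The block costs $O(\iota\ell^2/r)$, and likewise the last block costs $O(\iota^3\ell^2/r)$. Histories that are not good contribute $O(1)$, by the crude bound in Proposition~\ref{prop:cost}. An attempt costs $O(d^2\iota^{20})$ in all.

\paragraph{Step 3: Conclusion.}
By Lemmas~\ref{lem:second} and~\ref{lem:test}, an attempt accepts with probability at least $1/2$. So there are at most two attempts in expectation. Except with negligible probability, the accepted $B$ has a good history and satisfies $\Sigma\preceq C_2B$. The cost of the final $N$ flights is bounded as in Step 2. By \eqref{eq:gap}, for such $B$ they reduce the $\chi^2$ divergence of a warm law to at most $e^{w-cN/\iota}$. This proves the bound in total variation. Finally, $\mathsf T$ is a mixture of the kernels $\sP_B^N$ with weights that do not depend on the input, so $\pi\mathsf T=\pi$.\qed

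\section{Proofs from Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:labels}}

Take $M$ from Lemma~\ref{lem:slow}, and put $\ell_0=2\log M+2d+1=O(d\iota)$. Tile $\R^d$ by cubes of side $\ell^{-2}$, one of them centered at the origin. On a cube that meets $\cK$, the product of $|\nabla V|$ and the diameter of the cube is at most $1$.

For a center $y$ with $|y|\le36\sqrt\kappa\,\ell$, let $q(t)=\ip{\nabla V(ty),y}_+$ and $H(y)=\sum_{j=1}^J2^{-j}q(1-2^{-j})$. Here $J=O(\iota)$ is fixed so that $2^{-J}q(1)\le1$ for all such $y$. Since $q$ is nondecreasing, $H/2\le\int_0^1q\le H+1$. Also $V(y)-d\le\int_0^1q\le V(y)$. Call a cube \emph{regular} if its center satisfies $|y|\le36\sqrt\kappa\,\ell$ and $H(y)\le2\ell_0$. Then $V\le2\ell_0+d+2\le\ell$ on regular cubes. By Lemma~\ref{lem:basic}(iv), $V>\ell_0-1$ on all other cubes. By Lemma~\ref{lem:basic}(ii), these have total mass at most $1/M$.

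A point in an irregular cube receives the label $*$. A point in a regular cube receives the label $*$ with probability $1/M$, and is otherwise labelled by its cube. The label $o$ is the cube at the origin. Thus $1/M\le\varpi_*\le2/M$. By Lemma~\ref{lem:basic}(i), every other label has mass at least $(\kappa\ell)^{-O(d)}$. There are $(\kappa\ell)^{O(d)}$ centers to examine. This proves (i) and (ii).

For a regular cube with center $y$, propose $x$ uniformly in the cube. Accept it by a Poisson coin for $h(t)=1+\ip{\nabla V(y+t(x-y)),x-y}\in[0,2]$. This samples $\pi$ conditioned on the cube. For $\pi$, use Lemma~\ref{lem:slow} with $\omega=1$. For $\pi_*$, use it with $\omega=1$ on regular cubes and $\omega=M\le e^{V/2}$ on the others.\qed

\subsection{Proof of Lemma~\ref{lem:rem}}

First list the labels. A draw from $\varpi$, or from any row of $Q$, costs $O(e^w)$ queries in expectation. From such draws we build unbiased estimators whose ranges are bounded with certainty.

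\paragraph{Entries of $\sE$.}
An equal mixture of a coin of bias $Q_{ij}$ and a coin of bias $1-\varpi_j$ has bias $(1+\sE_{ij})/2$. Use Theorem~\ref{thm:huber} to multiply this bias by $2/(1+2\delta)$. The result is at most $1-\delta/2$, so this takes $O(1/\delta)$ flips. The complementary coin has bias $(2\delta-\sE_{ij})/(1+2\delta)$. Multiply this by $(1+2\delta)/(4\delta)$ to get a coin $Y$ of bias $\frac12-\sE_{ij}/(4\delta)\le\frac34$. Then $\widehat{\sE}_{ij}=2\delta(1-2Y)$ has mean $\sE_{ij}$ and absolute value $2\delta$. It uses $O(\delta^{-2})$ draws in expectation.

\paragraph{Entries of $\varpi$.}
Let $a=e^{-w}/2$. Since $(1-\varpi_j)/(1-a)\le1-a$, Theorem~\ref{thm:huber} gives a coin $Y'$ of bias $(1-\varpi_j)/(1-a)$ from $O(e^w)$ draws. Then $\widehat\varpi_j=1-(1-a)Y'$ lies in $[a,1]$ and has mean $\varpi_j$.

\paragraph{Sampling from $\mathcal R$.}
Draw labels $i,k,j$ independently and uniformly. With independent estimators, form
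\[
\widehat{\mathcal R}=\widehat\varpi_j-\frac{1-\epsilon}\epsilon\,n^2\,\widehat{\sE}_{oi}\,\widehat{\sE}_{ik}\,\widehat{\sE}_{kj}.
\]
Its conditional mean given $j$ is $\mathcal R_j$. The second term has size at most $8n^2\delta^3/\epsilon\le8e^{-2w}\le a$, so $\widehat{\mathcal R}\in[0,2]$.In particular $\mathcal R_j\ge0$. The entries of $\mathcal R$ sum to one because $\sE\one=0$. Accept $j$ with probability $\widehat{\mathcal R}/2$, and otherwise repeat. The accepted label has law $\mathcal R$, and the expected number of trials is $2n$. By Wald's identity, the expected cost is $O(n\,\delta^{-2}e^w)=O(e^{22w})$.\qed

\end{document}
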